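# A Short Analysis of Pareto Optimization for Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Qian, Yu and Zhou (NIPS 2015) states that their method POSS finds a $(1-e^{-\gamma})$-approximation for sparse regression within $2ek^2n$ expected iterations, where $\gamma$ is a submodularity ratio. We give a short, self-contained proof that follows one marked solution through the run. As in later work by the same authors, our $\gamma$ is the smallest ratio over base sets of fewer than $k$ variables. The original statement takes the ratio at the empty set, and we show that this version is false for every $k\ge4$ and large $n$. On the *Exponential Decay* subclass, the same marking argument shows that POSS with the minimum-index isolation function finds an optimum within $2ek^2n^2$ expected iterations. This saves a logarithmic factor when $k\le n/2$.

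## 1 Introduction

In sparse regression, one chooses at most $k$ of $n$ variables so as to explain as much as possible of the variance of a target. The problem is NP-hard [6]. Das and Kempe [3] introduced the submodularity ratio $\gamma_{U,k}$ and used it to carry over the classical analysis of the greedy algorithm [7]. Qian, Yu and Zhou [10] then proposed the evolutionary method POSS. Their Theorem 1 asserts that it reaches the approximation ratio $1-e^{-\gamma_{\emptyset,k}}$ within $2ek^2n$ expected iterations. Later papers [8, 9] work instead with $\gamma_{\min}=\min_{|U|=k-1}\gamma_{U,k}$.

The standard proof of such guarantees goes back to Friedrich and Neumann [5], and is used in [8, 9, 10] and recently in [12]. It sets a target value for every subset size and tracks the highest target met by the archive of solutions. Crawford [1] obtained a faster guarantee on the *expected* solution value by counting favorable mutations of the best archived set within a growing size bound. Her counter is the closest precursor of our argument. The device of marking an individual and passing the mark to its replacement is also known, for example from the analysis of benchmark functions by Wietheger and Doerr [11].

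We use a mark to prove the guarantee for POSS with one inequality and one paragraph. The proof keeps the bound $2ek^2n$, needs no intermediate targets, and never has to show that an offspring is accepted. It gives the ratio $1-e^{-\gamma_{\min}}$.

We do not prove the statement with $\gamma_{\emptyset,k}$, because it is false. For each fixed $k\ge4$, we construct instances with $\gamma_{\emptyset,k}=1$ on which POSS needs $\Omega(n^k)$ expected iterations to reach even the ratio $2/k$. We know of no earlier counterexample. The parameter $\gamma_{\min}$ is the one that the argument of [10] yields once its faulty step is corrected.

Sections 2 and 3 describe the problem and the method. Section 4 contains the short proof, the counterexample and the application to the Exponential Decay subclass. Section 5 concludes.

## 2 Subset Selection

Let $X_1,\dots,X_n$ and $Z$ be random variables with mean 0 and variance 1, regarded as vectors with the covariance as inner product. We identify a set of variables with its index set and write $S+x$ for $S\cup\{x\}$.

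**Definition 1** (Sparse Regression). *Let $f(S)=R^2_{Z,S}$ be the squared norm of the orthogonal projection of $Z$ onto the span of $\{X_i: i\in S\}$. Given $1\le k\le n$, find a set attaining $OPT=\max_{|S|\le k}f(S)$.*

The function $f$ is monotone and $f(\emptyset)=0$. Rescaling an $X_i$ does not change $f$.

**Definition 2** (Submodularity Ratio [3]). *The ratio $\gamma_{U,k}$ is the largest $\gamma\in[0,1]$ such that*

$$\sum_{x\in A}\big(f(L+x)-f(L)\big)\ \ge\ \gamma\,\big(f(L\cup A)-f(L)\big)\tag{1}$$

*for all $L\subseteq U$ and all $A$ disjoint from $L$ with $|A|\le k$. We put $\gamma_{\min}=\min_{|U|=k-1}\gamma_{U,k}$.*

Thus Eq. (1) holds with $\gamma=\gamma_{\min}$ whenever $|L|<k$. The restriction $\gamma\le1$ loses nothing: if $OPT>0$, it is forced by $L=\emptyset$ and a suitable singleton $A$.

## 3 The POSS Method

POSS [10] minimizes two objectives, the size $|S|$ and the cost

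$$o(S)=\begin{cases}-f(S),&0<|S|<2k,\\ +\infty,&\text{otherwise.}\end{cases}$$

It takes an *isolation function* $I$ as a parameter. We say that $A$ *dominates* $B$ if $I(A)=I(B)$, $|A|\le|B|$ and $o(A)\le o(B)$. The domination is *strict* if one of the inequalities is strict. When $|B|<2k$, domination implies $f(A)\ge f(B)$.

---

**Algorithm 1** POSS

Start with the archive $P=\{\emptyset\}$ and repeat the following iteration.

1. Draw a parent uniformly from $P$.
2. Form an offspring by changing the membership of each variable independently with probability $1/n$.
3. If a member of $P$ strictly dominates the offspring, discard the offspring. Otherwise discard the members that the offspring dominates, and insert it into $P$.

On stopping, output a best archived set of size at most $k$.

---

As in [10], $T$ is the number of iterations until the archive contains a set of the required size and quality.

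Any discarded set is dominated by a member of the updated archive, and no archived set dominates another. If $I$ is constant, the archive therefore holds at most one set of each size. It also keeps $\emptyset$, which strictly dominates all sets of size at least $2k$. Hence $|P|\le2k$ for constant $I$.

For any $S\in P$ and $x\notin S$, whatever the history of the run,

$$\Pr[\text{the next offspring is }S+x]\ \ge\ \frac1{|P|}\cdot\frac1n\Big(1-\frac1n\Big)^{n-1}\ \ge\ \frac1{en|P|}.\tag{2}$$

## 4 POSS for Sparse Regression

### 4.1 On General Sparse Regression

**Theorem 1.** *On every instance of sparse regression, POSS with constant $I$ finds a set $S$ with $|S|\le k$ and $R^2_{Z,S}\ge(1-e^{-\gamma_{\min}})\cdot OPT$ in expected time $\mathbb E[T]\le2ek^2n$.*

Call $g(S)=OPT-f(S)$ the *gap* of $S$. For $|S|<k$, fix a set $S^+$ that maximizes $f$ among the sets $S+x$ with $x\notin S$. We need the usual greedy inequality [7, 3, 8].

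**Lemma 1.** *If $|S|<k$, then $g(S^+)\le(1-\gamma_{\min}/k)\,g(S)$.*

*Proof.* Let $S^*$ be optimal. Monotonicity, Eq. (1) and the choice of $S^+$ give

$$\gamma_{\min}\,g(S)\le\gamma_{\min}\big(f(S\cup S^*)-f(S)\big)\le\sum_{x\in S^*\setminus S}\big(f(S+x)-f(S)\big)\le k\big(g(S)-g(S^+)\big).\qquad\square$$

**Proof of Theorem 1.** Place a mark on $\emptyset$ and move it by two rules.

- If the mark is on $S$ and the offspring is $S^+$, move the mark to the offspring. Call this a *step*.
- If the marked set is discarded, move the mark to an archived set that dominates it.

The second rule puts the mark in $P$ at the end of every iteration, and it increases neither the size nor the gap of the marked set. By Lemma 1, after $k$ steps the marked set has size at most $k$ and gap at most $(1-\gamma_{\min}/k)^k\,OPT\le e^{-\gamma_{\min}}OPT$. Until then, each iteration makes a step with probability at least $1/(2ekn)$, by Eq. (2). So the $k$ steps take at most $2ek^2n$ iterations in expectation. $\square$

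The greedy inequality and Eq. (2) are shared with the earlier proofs, and the simplification lies in how they are combined. In [9, 10], one defines $J_{\max}$ as the largest $j$ for which some archived set has size at most $j$ and value at least $(1-(1-\gamma/k)^j)\,OPT$. One then shows that $J_{\max}$ never decreases, checks that a greedy offspring meets the next target, and argues by contradiction that this offspring enters the archive. The two marking rules replace this construction. The residual variables and the two imported regression lemmas of [10], already absent from [9], are not needed either.

Note that $\gamma_{\min}$ enters only through Lemma 1. On any instance where that inequality holds with $\gamma_{\emptyset,k}$, the same proof gives the bound printed in [10].

### 4.2 On the Ratio at the Empty Set

Lemma 1 of [10] claims that the greedy inequality always holds with $\gamma_{\emptyset,k}$. Its proof applies the definition of $\gamma_{\emptyset,k}$ to the residuals of the variables after regression on $S$. These residuals are not variables of the instance, and the inequality needed for them is Eq. (1) with $L=S$ rather than $L=\emptyset$. The next example shows that no other proof can recover the printed theorem. It plays no part in the proof of Theorem 1.

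**Example 1.** Let $k\ge4$ and $n\ge6k$, and let $W,N,E_1,\dots,E_n$ be independent standard normal variables. Put $Z=\sqrt{2/k}\,W+\sqrt{1-2/k}\,N$. Before rescaling to unit variance, put

$$X_i=W+E_i\ \ (i<k),\qquad X_k=X_1+\dots+X_{k-1}+\delta Z,\qquad X_i=W+E_i/\sqrt k\ \ (i>k).$$

Let $H=\{1,\dots,k\}$. We call the variables outside $H$ *decoys*.

**Proposition 1.** *For all sufficiently small $\delta>0$, Example 1 has $OPT=1$ and $\gamma_{\emptyset,k}=1$, and POSS with constant $I$ needs at least $(4ek)^{-2k}n^k$ expected iterations to find a set $S$ with $|S|\le k$ and $f(S)\ge2/k$.*

*Proof.* We first compute values of $f$. Consider variables $Y_i=W+E_i/\sqrt{p_i}$, and let $p=\sum_ip_i$. The projection of $W$ onto their span is $\sum_ip_iY_i/(1+p)$, because this vector, like $W$, has inner product 1 with every $Y_j$. Their $R^2$ value is therefore

$$h(p)=\frac2k\cdot\frac p{1+p},$$

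which is strictly increasing in $p$. In particular, a set of $s$ decoys has value $h(ks)$.

Let $d(S)$ be the number of decoys in $S$. At $\delta=0$, the variable $X_k$ lies in the span of $X_1,\dots,X_{k-1}$, so $f(S)\le h(k\,d(S)+k-1)$. Also, $X_k/(k-1)$ is then $W$ plus independent noise of variance $1/(k-1)$, so $f(\{k\})=h(k-1)>h(1)=1/k$.

If $S\not\supseteq H$, the variables of $S$ are linearly independent at $\delta=0$, and so $f(S)$ is continuous in $\delta$ there. As there are finitely many sets, every sufficiently small $\delta>0$ gives

$$f(\{i\})\ge\frac1k\ \text{ for all }i,\qquad f(S)<h\big(k(d(S)+1)\big)<\frac2k\ \text{ for all }S\not\supseteq H.\tag{3}$$

For $\delta>0$, the span of $H$ contains $Z$, so $f(H)=OPT=1$. By Eq. (3), $H$ is the only feasible set of value at least $2/k$. Eq. (3) also gives $\sum_{i\in A}f(\{i\})\ge|A|/k\ge f(A)$ whenever $2\le|A|\le k$. Hence $\gamma_{\emptyset,k}=1$.

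Call the archive *trapped* if it consists of one set of decoys of each size $0,1,\dots,2k-1$. It becomes trapped if each of the first $2k-1$ iterations adds one decoy to the largest archived set. At least $n/2$ decoys are available each time, so by Eq. (2) this happens with probability at least $(4ek)^{-2k}$.

Now let the archive be trapped, and consider an offspring $S\not\supseteq H$.

- If $|S|\ge2k$, it is discarded.
- If $|S|<2k$ and $S$ consists of decoys, it replaces only the archived set of its own size.
- Otherwise $d(S)+1\le|S|<2k$. Then Eq. (3) gives $f(S)<h(k|S|)$, and $S$ is discarded.

So the archive stays trapped until an offspring contains $H$. This requires flipping all $k$ bits of $H$ at once, which has probability $n^{-k}$ in each iteration. The bound follows. $\square$

For $k\ge4$ we have $2/k<1-1/e$, and $(4ek)^{-2k}n^k>2ek^2n$ once $n$ is large. Proposition 1 thus refutes Theorem 1 of [10] as printed.

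### 4.3 On the Exponential Decay Subclass

The marking rules also shorten the second analysis of [10].

**Definition 3** (Exponential Decay [2]). *An instance belongs to this subclass if its covariances have the form $C_{i,j}=Cov(X_i,X_j)=a^{|y_i-y_j|}$, where $0<a<1$ and $y_1\le\dots\le y_n$.*

**Theorem 2.** *On the Exponential Decay subclass, POSS with $I(S)=\min S$ and $I(\emptyset)=0$ finds an optimal solution in expected time $\mathbb E[T]\le2ek^2n^2$.*

We use the property that underlies the dynamic program of Das and Kempe [2].

**Lemma 2.** *In this subclass, if $S\ne\emptyset$ and $i<m=\min S$, then $f(S+i)-f(S)$ depends only on $i$ and $m$.*

*Proof.* For $l\ge m$ we have $C_{i,l}=C_{i,m}C_{m,l}$, so $Y=X_i-C_{i,m}X_m$ is orthogonal to every variable in $S$. The span of $S+i$ is thus the orthogonal sum of the span of $S$ and $\mathbb RY$. The gain is the squared norm of the projection of $Z$ onto $\mathbb RY$. $\square$

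**Proof of Theorem 2.** By monotonicity, there is an optimal set $\{i_1>\dots>i_k\}$. Let $A_j=\{i_1,\dots,i_j\}$. Move a mark by the two rules of Section 4.1, where now $S^+$ means $S+i_{j+1}$ if $j$ steps have been made.

After $j$ steps, the marked set dominates $A_j$. Indeed, the first step marks $A_1$, and the second rule preserves the claim by transitivity. If $S$ dominates $A_j$ with $j\ge1$, then $\min S=i_j$. By Lemma 2, adding $i_{j+1}$ raises $f(S)$ and $f(A_j)$ equally, so $S^+$ dominates $A_{j+1}$. After $k$ steps, the marked set is therefore optimal.

Each of the $n$ nonzero values of $I$ accounts for at most $2k-1$ archived sets. This is because their sizes are distinct, and a set of size at least $2k$ is comparable with every other set having the same value of $I$. Hence $|P|\le1+n(2k-1)\le2kn$. By Eq. (2), the $k$ steps take at most $2ek^2n^2$ iterations in expectation. $\square$

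The bound stated in [10] is $O(k^2(n-k)n\log n)$. Its logarithm comes from waiting for a whole layer of the dynamic program to be filled (compare [4]), whereas the mark follows a single optimal chain. Theorem 2 removes this factor for $k\le n/2$ and implies the earlier bound whenever $n-k\ge n/\log n$. We do not claim the earlier bound for $k$ closer to $n$.

## 5 Conclusion

Seen from one marked solution, POSS performs greedy steps, interrupted by replacements that increase neither size nor gap. Counting $k$ steps proves the ratio $1-e^{-\gamma_{\min}}$ within $2ek^2n$ expected iterations, and $\gamma_{\min}$ cannot in general be replaced by $\gamma_{\emptyset,k}$. With the minimum-index isolation function and a different choice of step, the same count gives optimality on the Exponential Decay subclass within $2ek^2n^2$ expected iterations.

## References

[1] V. G. Crawford. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. In *IJCAI*, 2021. arXiv:1908.01230.

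[2] A. Das and D. Kempe. Algorithms for subset selection in linear regression. In *STOC*, 2008.

[3] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, 2011. arXiv:1102.3975.

[4] B. Doerr, A. Eremeev, F. Neumann, M. Theile, and C. Thyssen. Evolutionary algorithms and dynamic programming. *Theoretical Computer Science*, 412, 2011. arXiv:1301.4096.

[5] T. Friedrich and F. Neumann. Maximizing submodular functions under matroid constraints by evolutionary algorithms. *Evolutionary Computation*, 23(4), 2015.

[6] B. K. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 24(2), 1995.

[7] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

[8] C. Qian, J.-C. Shi, Y. Yu, K. Tang, and Z.-H. Zhou. Parallel Pareto optimization for subset selection. In *IJCAI*, 2016.

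[9] C. Qian, Y. Yu, K. Tang, X. Yao, and Z.-H. Zhou. Maximizing submodular or monotone approximately submodular functions by multi-objective evolutionary algorithms. *Artificial Intelligence*, 275, 2019. arXiv:1711.07214.

[10] C. Qian, Y. Yu, and Z.-H. Zhou. Subset selection by Pareto optimization. In *NIPS*, pages 1774–1782, 2015.

[11] S. Wietheger and B. Doerr. Near-tight runtime guarantees for many-objective evolutionary algorithms. In *PPSN*, 2024. arXiv:2404.12746.

[12] L. Wigney and F. Neumann. Analysis of multitasking Pareto optimization for monotone submodular problems. arXiv:2604.15068, 2026.
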